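\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{corollary*}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\reals}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Falg}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\given}{\,|\,}
\newcommand{\half}{\tfrac12}
\newcommand{\quart}{\tfrac14}
\newcommand{\vbb}[1]{\lVert#1\rVert}

\title{Asymptotic normality for adaptive designs\\ through conditional characteristic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

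\maketitle

\begin{abstract}
In an adaptive experiment each covariate is chosen in the light of earlier outcomes, so the likelihood theory for independent data does not apply. Christensen, Stoltenberg and Hjort showed that the maximiser of a concave log-likelihood is still asymptotically normal, given summable differentiability in quadratic mean (S-DQM), bounded fourth moments of the scores and convergence of the information. We give a short proof of their theorem. Instead of splitting the remainder of the log-likelihood expansion into pieces, we compute its conditional characteristic functions by integrating one elementary inequality. No martingale inequality or law of large numbers is needed, and asymptotic normality of the score comes out of the same calculation. We also show that the fourth moment condition can be deleted.
\end{abstract}

\section{Introduction}\label{sec:introduction}
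Let $f_\theta(y\given x)$ be a parametric model for an outcome $y$ given a covariate $x$, and suppose that the experimenter selects the covariates one at a time, by a rule
\begin{equation}\label{eq:design}
X_j = \psi\big((X_1,Y_1),\ldots,(X_{j-1},Y_{j-1}),V_{j-1}\big),
\end{equation}
where the $V_j$ supply any randomisation. Sensitivity testing provides the standard examples. There $Y_j$ records whether a specimen responds to the stimulus $X_j$, and the stimulus is lowered after a response and raised otherwise, by a fixed step \citep{dixon1948} or by a shrinking one \citep{robbins1951}.

\citet[Theorem~2.1]{csh2023} established asymptotic normality of the maximum likelihood estimator for such designs, under a smoothness condition which they call summable differentiability in quadratic mean (S-DQM). Nearly all the work goes into a quadratic expansion of the log-likelihood ratio. They adapt Le Cam's argument for independent data \citep[Theorem~7.2]{vandervaart1998}, which leaves five remainders: a drift, two martingales, a difference of sums of squares and a Taylor remainder. Controlling these takes four applications of Lenglart's inequality and a proof that the largest summand is negligible. A martingale central limit theorem and the convexity argument of \citet{hjort1993} then finish the proof.

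Quadratic expansions for dependent data have a long history; see \citet{jeganathan1982}, \citet{swensen1985}, \citet{mcneney2000} and \citet{ogihara2023}. The closest general result is Proposition~1 of \citet{hallin2015}, recently applied to adaptive sampling by \citet{akker2025}, which gives the expansion for conditionally centred scores satisfying a Lindeberg condition. To our knowledge these proofs also follow Le Cam's scheme, with separate treatments of the linear terms, the squares and the largest summand. We use none of these results.

Our proof keeps the remainder in one piece. A log-likelihood ratio $\lambda$ need not have any moments, but $e^{\ii t\lambda}$ is bounded, and the mean of $e^{\lambda}$ is known because densities integrate to one. A deterministic inequality links these two exponentials. Integrating it shows that the conditional characteristic functions of the increments of the remainder are close to one, and multiplying them shows that the remainder tends to zero. Only one sum of errors has to be estimated, and Markov's inequality and the Cauchy--Schwarz inequality suffice for that.

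Several ingredients are borrowed. The multiplication step is a special case of the principle of conditioning of \citet{jakubowski1986}, and we include its short standard proof. That the normalisation of the densities produces the quadratic term was stressed by \citet{pollard1997}. Transforms of likelihood ratios are classical in the form of Hellinger transforms and processes \citep{lecam1986, jacod2003}. The final convexity step remains that of \citet{hjort1993}. Our contribution is the derivation of the expansion from the inequality in Lemma~\ref{lemma:pointwise}, which we have not seen elsewhere.

Section~\ref{sec:lan} and the Appendix contain the whole proof. Beyond elementary probability, it quotes only L\'evy's continuity theorem and a textbook fact about limits of concave functions. The other two sections are not needed for it. Section~\ref{sec:moments} removes the fourth moment condition, and Section~\ref{sec:example} explains why the scores in the expansion must be centred.

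\section{Local asymptotic normality by conditioning}\label{sec:lan}
We first state the expansion, then the two lemmas behind it, and finally deduce the theorem.

\subsection{The S-DQM condition and the quadratic expansion}
Let $\{f_\theta\colon\theta\in\Theta\}$ be conditional densities with respect to a measure $\mu$, and let the true value $\theta_0$ be interior to $\Theta\subset\reals^p$. The data are adapted to a filtration $(\Falg_j)_{j\geq0}$ such that $X_j$ is $\Falg_{j-1}$-measurable and $Y_j$ has density $f_{\theta_0}(\cdot\given X_j)$ given $\Falg_{j-1}$. For the design~\eqref{eq:design}, $\Falg_j$ is generated by $X_1$ and $(Y_k,V_k)_{k\leq j}$. We write $\E_{j-1}$ for expectation given $\Falg_{j-1}$, and sums over $j$ run from $1$ to $n$.

Put $\ell_n(\theta)=\sum_j\log f_\theta(Y_j\given X_j)$, with the value $-\infty$ outside $\Theta$. Let $\widehat\theta_n$ be a maximiser of $\ell_n$ whenever one exists, and set $A_n(h)=\ell_n(\theta_0+h/\sqrt n)-\ell_n(\theta_0)$. Let $u(y\given x)$ be the score at $\theta_0$, taken to be zero where $f_{\theta_0}$ vanishes. With $u_j=u(Y_j\given X_j)$, define
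\[
S_n=\frac1{\sqrt n}\sum_j(u_j-\E_{j-1}u_j),\qquad J_n=\frac1n\sum_j\E_{j-1}u_ju_j^\top .
\]
The matrix $J_n$ is the one denoted $\langle U_{n,\cdot},U_{n,\cdot}\rangle_n$ by \citet{csh2023}. Their smoothness condition concerns
\[
D_h(x)=\int\Big\{\sqrt{f_{\theta_0+h}(y\given x)}-\big(1+\half h^\top u(y\given x)\big)\sqrt{f_{\theta_0}(y\given x)}\Big\}^2\,\dd\mu(y).
\]

\begin{definition}
The model is \emph{S-DQM} at $\theta_0$ if $\sum_j\E\,D_{h/\sqrt n}(X_j)\to0$ for every $h\in\reals^p$.
\end{definition}

\begin{proposition}\label{prop:lan}
Assume S-DQM at $\theta_0$, that $\sup_j\E\vbb{u_j}^4<\infty$, and that $J_n=O_p(1)$. Then, for every $h$,
\begin{equation}\label{eq:lan}
A_n(h)=h^\top S_n-\half h^\top J_nh+o_p(1).
\end{equation}
If moreover $J_n$ tends in probability to a constant matrix $J$, then $S_n\to_d\N(0,J)$.
\end{proposition}
\begin{proof}
Given in the Appendix.
\end{proof}

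When $\E_{j-1}u_j=0$, as in logistic and probit regression, $S_n$ equals the usual normalised score $U_n=n^{-1/2}\sum_ju_j$, and \eqref{eq:lan} is the expansion in Proposition~2.1 of \citet{csh2023}. S-DQM does not force the scores to be centred (see Section~\ref{sec:example}), and we do not assume that they are.

\subsection{Tools for establishing the expansion}\label{sec:tools}
Fix $h$ and take $n$ so large that $\theta_0+h/\sqrt n\in\Theta$. Suppressing $n$ and $h$ in the notation, write
\[
\lambda_j=\log\frac{f_{\theta_0+h/\sqrt n}(Y_j\given X_j)}{f_{\theta_0}(Y_j\given X_j)},\qquad
a_j=\frac{h^\top u_j}{\sqrt n},\qquad
\rho_j=e^{\lambda_j/2}-1-\half a_j,
\]
along with $v_j=\E_{j-1}a_j^2$ and $d_j=D_{h/\sqrt n}(X_j)$. Thus $\sum_j\lambda_j=A_n(h)$ and $\sum_jv_j=h^\top J_nh$. Splitting the integral that defines $d_j$ according to whether $f_{\theta_0}$ is positive or zero gives
\begin{equation}\label{eq:split}
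d_j=\E_{j-1}\rho_j^2+\big(1-\E_{j-1}e^{\lambda_j}\big),
\end{equation}
where both terms are non-negative.

Let $\kappa(a)=\min(a^2,|a|^3)$. The three assumptions of Proposition~\ref{prop:lan} will be used only through the estimate
\begin{equation}\label{eq:errors}
\sum_j\eps_j=o_p(1),\qquad\text{where}\quad \eps_j=d_j+\sqrt{d_jv_j}+\E_{j-1}\kappa(a_j)+v_j^2 .
\end{equation}
To verify it, note that $\E\sum_jd_j\to0$ by S-DQM, while the moment bound gives
\[
\E\sum_j\kappa(a_j)\leq\sum_j\E|a_j|^3=O(n^{-1/2}),\qquad
\E\sum_jv_j^2\leq\sum_j\E\,a_j^4=O(n^{-1}).
\]
Markov's inequality disposes of these three terms, and $\sum_j\sqrt{d_jv_j}\leq(h^\top J_nh\sum_jd_j)^{1/2}=o_p(1)$.

Since $\lambda_j$ may equal $-\infty$, we agree that $e^{\ii t\xi}=0$ when $\xi=-\infty$, for every real $t$ including zero. The following inequality is the main step.

\begin{lemma}\label{lemma:pointwise}
For each real $t$ there is a constant $C_t$ such that, for all $\lambda\in[-\infty,\infty)$ and $a\in\reals$, and with $\rho=e^{\lambda/2}-1-\half a$,
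\[
\big|e^{\ii t(\lambda-a)}-1-\ii t\big(e^\lambda-1-a-\half a^2\big)\big|\leq C_t\big\{\rho^2+|\rho a|+\kappa(a)\big\}.
\]
\end{lemma}
\begin{proof}
Given in the Appendix.
\end{proof}

At $(\lambda_j,a_j)$, the right hand side has conditional mean at most $C_t\eps_j$, and the conditional mean of $e^{\lambda_j}$ is controlled by~\eqref{eq:split}. The lemma therefore yields the conditional characteristic function of $\lambda_j-a_j$. The next lemma, a form of the principle of conditioning \citep{jakubowski1986}, passes from single terms to their sum.

\begin{lemma}\label{lemma:conditioning}
For each $n$, let $\xi_1,\ldots,\xi_n$ be adapted random variables in $[-\infty,\infty)$, and let $\sigma_1^2,\ldots,\sigma_n^2$ be non-negative random variables whose sum tends in probability to a constant $\sigma^2\geq0$. If
\[
\sum_j\big|\E_{j-1}e^{\ii t\xi_j}-e^{-t^2\sigma_j^2/2}\big|=o_p(1)\qquad\text{for every real $t$},
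\]
then $\sum_j\xi_j$ is finite with probability tending to one, and $\sum_j\xi_j\to_d\N(0,\sigma^2)$. For $\sigma^2=0$ this means that $\sum_j\xi_j=o_p(1)$.
\end{lemma}
\begin{proof}
Given in the Appendix.
\end{proof}

\subsection{From the expansion to asymptotic normality}
We can now prove Theorem~2.1 of \citet{csh2023}.

\begin{theorem}\label{thm:main}
Assume S-DQM at $\theta_0$ and that $\sup_j\E\vbb{u_j}^4<\infty$. Assume also that every $A_n$ is concave, and that $J_n$ tends in probability to a constant invertible matrix $J$. Then
\[
\sqrt n(\widehat\theta_n-\theta_0)=J^{-1}S_n+o_p(1)\to_d\N(0,J^{-1}).
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:lan}, $S_n\to_d\N(0,J)$, and the concave functions $B_n(h)=A_n(h)-h^\top S_n$ tend pointwise in probability to $-\half h^\top Jh$. What remains is the basic corollary of \citet{hjort1993}, whose proof we recall because $A_n$ may take the value $-\infty$.

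If finite concave functions on an open convex set converge to finite limits on a dense subset, then they converge uniformly on compact subsets \citep[Theorem~10.8]{rockafellar1970}. Every subsequence of $(B_n)$ has a further subsequence which almost surely converges at all rational $h$. Along it, $B_n$ is eventually finite at the corners of any given rational cube, and hence on the whole cube, so the quoted result applies. It follows that $B_n(h)\to-\half h^\top Jh$ uniformly on bounded sets, in probability. Since $g_n=J^{-1}S_n=O_p(1)$, we get for each $\delta>0$ that
\[
A_n(g_n+w)-A_n(g_n)=-\half w^\top Jw+o_p(1),\qquad\text{uniformly in $\vbb{w}\leq\delta$}.
\]
The matrix $J$ is positive definite. So, with probability tending to one, $A_n$ is smaller on the sphere $\vbb{h-g_n}=\delta$ than at its centre, and by concavity also everywhere outside the sphere. Then $A_n$ attains its maximum, and every maximiser lies within $\delta$ of $g_n$.
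\end{proof}

The representation also holds with $U_n$ in place of $S_n$, provided $U_n$ is almost surely the gradient of $A_n$ at zero. Indeed, concavity then gives $A_n(h)\leq h^\top U_n$, so that $h^\top(S_n-U_n)\leq\half h^\top Jh+o_p(1)$. Taking for $h$ small positive and negative multiples of the coordinate vectors shows that $S_n-U_n=o_p(1)$.

\section{Extension: Removing the fourth moment condition}\label{sec:moments}
\citet{csh2023} suggest that the fourth moment condition is a cost of the dependence. It can in fact be dropped. Square roots of densities are non-negative, and so S-DQM in two opposite directions already implies a Lindeberg condition.

\begin{lemma}\label{lemma:lindeberg}
If $\sum_jD_{h/\sqrt n}(X_j)=o_p(1)$ for every $h$, and $J_n$ is finite and $O_p(1)$, then \eqref{eq:errors} holds for every $h$.
\end{lemma}
\begin{proof}
Fix $h$ and $\delta>0$, and let $\rho_j^\pm$ be the variables $\rho_j$ that belong to $\pm4h/\delta$. Then $1\pm2a_j/\delta+\rho_j^\pm\geq0$. When $|a_j|>\delta$, one of $\rho_j^+$ and $\rho_j^-$ is therefore at least $2|a_j|/\delta-1\geq|a_j|/\delta$. By~\eqref{eq:split},
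\[
L_n=\sum_j\E_{j-1}\big[a_j^2I\{|a_j|>\delta\}\big]\leq\delta^2\sum_j\big\{D_{4h/(\delta\sqrt n)}(X_j)+D_{-4h/(\delta\sqrt n)}(X_j)\big\}=o_p(1).
\]
Now $\sum_j\E_{j-1}\kappa(a_j)\leq\delta\,h^\top J_nh+L_n$ and $\sum_jv_j^2\leq(\delta^2+L_n)\,h^\top J_nh$. As $\delta$ is arbitrary, both sums are $o_p(1)$. Finally, $\sum_jd_j=o_p(1)$ by assumption, and $\sum_j\sqrt{d_jv_j}=o_p(1)$ as before.
\end{proof}

Since the proofs use S-DQM and the moment bound only through~\eqref{eq:errors}, we obtain the following.

\begin{corollary*}
Proposition~\ref{prop:lan} and Theorem~\ref{thm:main} hold without the fourth moment condition, and with S-DQM weakened to $\sum_jD_{h/\sqrt n}(X_j)=o_p(1)$ for every $h$.
\end{corollary*}

This weaker form of S-DQM is the one that \citet{csh2023} use for the Robbins--Monro design.

\section{A design with uncentred scores}\label{sec:example}
Proposition~2.1 of \citet{csh2023} asserts that the partial sums of the scores are martingales, and that \eqref{eq:lan} holds with $U_n$ in place of $S_n$. The following artificial example shows that both assertions can fail under the stated conditions. As we have seen, their theorem is unaffected.

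Let $\Theta=\reals$, $\theta_0=0$ and $X_j=j$. Let $Y_j=(Y_j',Y_j'')$ have independent components, where $Y_j'\sim\N(\theta,1)$ and $Y_j''$ is a unit exponential variable shifted by $2^{-j}\sin(2^j\theta/\sqrt j)$. Then $u_j=Y_j'+j^{-1/2}$ almost surely, so the fourth moments are bounded and $J_n\to1$. Shifting the unit exponential density by $s$ moves its square root by a squared $L^2$ distance of $2(1-e^{-|s|/2})\leq|s|$. The normal location model has a squared quadratic mean remainder of order $\theta^4$. By the triangle inequality, uniformly in $j$,
\[
D_\theta(j)=O\big(\theta^4+\min(2^{-j},|\theta|)+\theta^2/j\big).
\]
Putting $\theta=h/\sqrt n$ and summing over $j$ shows that the model is S-DQM. However, $\E_{j-1}u_j=j^{-1/2}\neq0$ and $U_n-S_n\to2$. By Proposition~\ref{prop:lan}, the remainder in the uncentred expansion tends to $-2h$.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

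\section*{Appendix}
The constants implied by $O(\cdot)$ below depend on $t$ alone.

\subsection*{Proof of Lemma~\ref{lemma:pointwise}}
\begin{proof}
Put $B=\rho^2+|\rho a|+\kappa(a)$ and $b=2\rho-\quart a^2$. Squaring $e^{\lambda/2}=1+\half a+\rho$ gives
\[
e^\lambda-1-a-\half a^2=b+\rho a+\rho^2=b+O(B),
\]
so it suffices to show that $e^{\ii t(\lambda-a)}=1+\ii tb+O(B)$. Let $M=\max(|a|,|\rho|)$. If $M>1/3$, then $B\geq M^2/3$, and each of $e^{\ii t(\lambda-a)}$, $1$ and $b$ is $O(M^2)=O(B)$. If $M\leq1/3$, then $w=\half a+\rho$ satisfies $|w|\leq\half$, and
\[
\lambda-a=2\log(1+w)-a=2w-w^2-a+O(|w|^3)=b+O(B).
\]
In this case $b^2=O(\rho^2+a^4)=O(B)$, and so $e^{\ii t(\lambda-a)}=e^{\ii tb}+O(B)=1+\ii tb+O(B)$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lemma:conditioning}}
\begin{proof}
Fix $t$, and put $\phi=e^{-t^2\sigma^2/2}$, $Z_j=e^{\ii t\xi_j}$ and $R_j=\prod_{k\leq j}\E_{k-1}Z_k$, with $R_0=1$. Since $|\prod_j z_j-\prod_j z_j'|\leq\sum_j|z_j-z_j'|$ for numbers in the unit disc, $R_n\to\phi$ in probability. Let $\tau$ be the largest $j\leq n$ with $|R_j|\geq\phi/2$, so that $\prob(\tau<n)\to0$.

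As $|R_j|$ is non-increasing, $\{j\leq\tau\}=\{|R_j|\geq\phi/2\}\in\Falg_{j-1}$. The variable equal to $Z_j/\E_{j-1}Z_j$ on this event, and to $1$ off it, is bounded and has conditional mean one. Multiplying over $j$ gives $\E[Z_1\cdots Z_\tau/R_\tau]=1$. Hence, by bounded convergence,
\[
\big|\E[Z_1\cdots Z_n]-\phi\big|\leq2\,\prob(\tau<n)+\E\,|1-\phi/R_\tau|\to0 .
\]
For $t=0$ this says that $\sum_j\xi_j$ is finite with probability tending to one. L\'evy's continuity theorem gives the rest.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:lan}}
\begin{proof}
Put $m_j=\E_{j-1}a_j$ and $c_j=m_j+\half v_j$. Apply Lemma~\ref{lemma:pointwise} at $(\lambda_j,a_j)$ and take conditional expectations. By~\eqref{eq:split} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cf}
\E_{j-1}e^{\ii t(\lambda_j-a_j)}=1-\ii tc_j+O(\eps_j).
\end{equation}
The left hand side has modulus at most one. Taking $t=1$ therefore gives $1+c_j^2\leq\{1+O(\eps_j)\}^2$, and so $\sum_jc_j^2=o_p(1)$ by~\eqref{eq:errors}. Since $1-\ii tc_j=e^{-\ii tc_j}+O(c_j^2)$ and $c_j$ is $\Falg_{j-1}$-measurable, \eqref{eq:cf} becomes
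\[
\E_{j-1}e^{\ii t(\lambda_j-a_j+c_j)}=1+O(\eps_j+c_j^2).
\]
Lemma~\ref{lemma:conditioning} with $\sigma_j^2=0$ now yields
\[
A_n(h)-h^\top S_n+\half h^\top J_nh=\sum_j(\lambda_j-a_j+c_j)=o_p(1),
\]
which is~\eqref{eq:lan}.

For the second claim, put $z_j=\ii tm_j-\half t^2v_j$. From $e^{\ii ta}=1+\ii ta-\half t^2a^2+O(\kappa(a))$ we get $\E_{j-1}e^{\ii ta_j}=1+z_j+O(\eps_j)$. As $z_j$ has non-positive real part, $|e^{z_j}-1-z_j|\leq\half|z_j|^2=O(c_j^2+v_j^2)$. Therefore
\[
\E_{j-1}e^{\ii t(a_j-m_j)}=e^{-t^2v_j/2}+O(\eps_j+c_j^2).
\]
If $J_n\to J$ in probability, Lemma~\ref{lemma:conditioning} with $\sigma_j^2=v_j$ shows that $h^\top S_n\to_d\N(0,h^\top Jh)$. This holds for every $h$, so $S_n\to_d\N(0,J)$.
\end{proof}

\end{document}
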